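\documentclass[10pt,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\hd}{\hat\delta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of the perturbation analysis of $A_{T,S}^{(2)}$ on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large the gap between $T$ and $T'$ may be if the existence of $A_{T,S}^{(2)}$ is to imply
that of $A_{T',S}^{(2)}$. For matrices the radius is $1/\kappa$, where $\kappa$ is the condition number. We show that
for $\kappa=1$ this fails on every $\ell_p$ with $p\ne2$. For perturbations carried out by linear operators, the exact
radius is $\min\{1/\kappa,2\sqrt2-2\}$. For the gap itself even $2\sqrt2-2$ is too large: for each $\kappa>1$ there is
an example with condition number at most $\kappa$ and gap less than $2\sqrt2-2$, in which $T$ is separable and $T'$ is
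not. We also show that injectivity on $T'$ may be lost at gap $1/(\lambda+c)$, where $\lambda\ge1$ is any prescribed
bound for $\|A\|\|(A|_T)^{-1}\|$ and $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

The gap between subspaces has been a basic tool of perturbation theory since the work of Krein, Krasnoselskii and
Milman \cite{KKM}; see \cite{Be,K,O}. F. Du and Y. Xue applied it to outer inverses on Banach spaces in \cite{DX} and on
Hilbert spaces in \cite{DX2}. Related perturbation and continuity results were later given by J. Cao and Y. Xue
\cite{CX} and by E. Boasso \cite{Bo}.

Let $X,Y$ be complex Banach spaces. We write $R(A)$ and $N(A)$ for the range and kernel of $A\in B(X,Y)$. Given closed
subspaces $\{0\}\ne T\subset X$ and $S\subset Y$, there is at most one $G\in B(Y,X)$ with
$$
GAG=G,\quad R(G)=T,\quad N(G)=S,
$$
and it is denoted by $A_{T,S}^{(2)}$. Throughout, $\kappa$ and $\lambda$ are numbers such that
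\begin{equation}\label{cond}
\|A\|\|A_{T,S}^{(2)}\|\le\kappa,\qquad \|A\|\|(A|_T)^{-1}\|\le\lambda .
\end{equation}
The first product is the condition number, and the second does not exceed it.

Du and Xue proved that $A_{T',S}^{(2)}$ exists if $\hd(T,T')<(1+\kappa)^{-2}$ \cite[Lemma 3.1]{DX}. The same hypothesis
appears in their main theorem and in \cite{DX2}. It rests on \cite[Lemma 2.4]{DX}, whose proof gives
$N(A)\cap T'=\{0\}$ when $\hd(T,T')<1/(1+\lambda)$. If $\dim T<\infty$, a dimension count improves these two radii to
$1/\kappa$ and $1/\lambda$ (Lemma \ref{base}). We show that neither improvement holds on general Banach spaces.

Put $a_0=2\sqrt2-2=0.828\ldots$. The main results are the following.
\begin{enumerate}
\item[(A)] On every space $\ell_p(Z)$ that is not a Hilbert space, the radius $1/\kappa$ fails for $\kappa=1$
(Theorem \ref{Tlp}).
\item[(B)] If $T$ and $T'$ are required to approximate each other through linear operators, the best radius is exactly
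$\min\{1/\kappa,a_0\}$ (Theorem \ref{Tlin}).
\item[(C)] There is an absolute constant $c>0$ such that, for every $\lambda\ge1$, the inequality
$\hd(T,T')\le1/(\lambda+c)$ does not imply $N(A)\cap T'=\{0\}$ (Theorem \ref{Tinj}). So the radius $1/(\lambda+1)$ is
optimal up to the value of the additive constant.
\item[(D)] For every $\kappa>1$ there is an example with $\hd(T,T')<a_0$ in which $T$ and $Y$ are separable and $T'$ is
not. Hence $\bar A_{T',S'}^{(2)}$ exists for no $\bar A\in B(X,Y)$ and no $S'\subset Y$ (Theorem \ref{Tmain}).
\end{enumerate}

The closest earlier work on (D) concerns density characters. Subspaces at gap less than $1/2$ have the same density
character \cite{KKM}, and M. I. Ostrovskii constructed subspaces with different density characters at gap at most
$a_0$ (see \cite[Section 6]{O}; we quote this constant from memory, and no proof below depends on it). Result (D) shows
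that $a_0$ is not the best constant in that problem either. All our results concern the gap used in \cite{DX}. For the
larger spherical opening, compare \cite[Proposition 5.3]{O}.

In view of (B), the example in (D) cannot come from linear approximations. We obtain (C) and (D) by adjoining
approximating vectors one at a time, and a lemma on triangular nonnegative matrices shows that the construction does not
collapse. That lemma applies a map of Benyamini and Sternfeld \cite{BS} recursively to averages. This device is borrowed
from the proof that Thompson's group $F$ is nonamenable \cite{OA}. We do not compute the constants in (C) and (D), and
we do not determine the exact radius for the gap itself.

\section{Preliminaries}
\setcounter{equation}{0}

For closed subspaces $M,N$ of a Banach space, put
$$
\delta(M,N)=\sup_{x\in M,\,\|x\|\le1}dist(x,N),\qquad
\delta_L(M,N)=\inf_{J\in B(M,N)}\ \sup_{x\in M,\,\|x\|\le1}\|x-Jx\| .
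$$
The gap is $\hd(M,N)=\max\{\delta(M,N),\delta(N,M)\}$, and the \emph{linear gap} $\hd_L$ is formed from $\delta_L$ in the
same way. Clearly $\hd\le\hd_L$. Equality holds in Hilbert spaces, and also when $M$ and $N$ are isometric to $\ell_1$
(define $J$ on the unit vectors).

\begin{proposition}[{\cite[Chapter IV, \S2]{K}}]\label{gap}
Let $M,N$ be closed subspaces of a Banach space.
\begin{enumerate}
\item[$(1)$] $\hd(M^\perp,N^\perp)=\hd(M,N)$.
\item[$(2)$] If $\delta(M,N)<1$ and $\dim N<\infty$, then $\dim M\le\dim N$.
\end{enumerate}
\end{proposition}

The next lemma collects the standard positive results against which our examples should be measured.

\begin{lemma}\label{base}
Suppose that $A_{T,S}^{(2)}$ exists and $(\ref{cond})$ holds. Let $T'\subset X$ be a closed subspace, and put
$a=\hd(T,T')$ and $P=A_{T,S}^{(2)}A$.
\begin{enumerate}
\item[$(1)$] If $P$ maps $T'$ bijectively onto $T$, then $A_{T',S}^{(2)}$ exists. This is the case if $a<1/(1+\kappa)$.
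If $\dim T<\infty$ or $X$ is a Hilbert space, $a<1/\kappa$ suffices.
\item[$(2)$] $N(A)\cap T'=\{0\}$ if $a<1/(1+\lambda)$. If $\dim T<\infty$, $a<1/\lambda$ suffices.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $P|_{T'}$ is bijective, then $(P|_{T'})^{-1}A_{T,S}^{(2)}$ is the required inverse. Since $P$ is an idempotent
onto $T$ with $\|P\|\le\kappa$, the case $a<1/(1+\kappa)$ is \cite[Lemma 2.3]{DX}: a gap less than $1/(1+\|P\|)$ implies
$X=T'\dotplus N(P)$. Let $a<1/\kappa$. If $\dim T<\infty$, then $\dim T'=\dim T$ and $\delta(T,PT')\le\kappa a<1$, so
$PT'=T$ by Proposition \ref{gap}. In a Hilbert space the orthogonal projection $J\colon T\to T'$ is bijective and
$\|PJ-I_T\|\le\kappa a<1$.

(2) If $y\in N(A)\cap T'$ and $x\in T$, then $\|y\|\le\|x\|+\|x-y\|\le(1+\lambda)\|x-y\|$. This gives the first
assertion. The second follows from $\delta(AT,AT')\le\lambda a$ and Proposition \ref{gap}.
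\end{proof}

\begin{lemma}[\cite{BS}]\label{BS}
The closed unit ball of an infinite--dimensional real Hilbert space has a Lipschitz self--map $\Psi$ with
$\inf_x\|\Psi(x)-x\|>0$.
\end{lemma}

We write $x(i)$ for the coordinates of a sequence $x$, and $U$ for the right shift. Put $r=\sqrt2-1$, so that
$$
a_0=2r=1-r^2=\frac{1+r^2}{1+r}.
$$
Let $f_0,f_1,\ldots$ be the unit vectors of $\ell_1$ and let $z_n=(f_n+rf_{n+1})/(1+r)$. Let $T_0$ and $T_0'$ be the
closed spans of the $z_n$ with odd $n$ and even $n$, respectively. Then $UT_0\subset T_0'$ and $UT_0'\subset T_0$. The
formulas
$$
P_0f_0=0,\qquad P_0f_n=P_0f_{n+1}=z_n\quad(n\text{ odd})
$$
define an idempotent of norm one from $\ell_1$ onto $T_0$.

\begin{lemma}\label{model}
\begin{enumerate}
\item[$(1)$] Let $x\in T_0$ (resp.\ $x\in T_0'$), and let $b$ be its restriction to the odd (resp.\ even) coordinates.
Then $\|x\|=(1+r)\|b\|$. The vector $(I-rU)x$ is supported on the odd (resp.\ even) coordinates and has norm at most
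$a_0\|x\|$. In particular, $\hd_L(T_0,T_0')\le a_0$.
\item[$(2)$] $T_0'\cap N(P_0)\ne\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $x=b+rUb$ and $(I-rU)x=b-r^2U^2b$.

(2) With $z_{-1}=0$, we have $(1+r)P_0z_{2m}=z_{2m-1}+rz_{2m+1}$. So $P_0$ annihilates $\sum_{m\ge0}(-r)^mz_{2m}$.
\end{proof}

The last lemma is a variant of the familiar characterization of inner products by the symmetry of the norm derivative.

\begin{lemma}\label{asym}
Let $Z_0$ be a two--dimensional complex normed space which is not a Hilbert space. Let $\Omega$ be the set of $u\ne0$ at
which $\frac12\|\cdot\|^2$ is differentiable, and write the derivative as ${\rm Re}\,\varphi_u$ with
$\varphi_u\in Z_0^*$. Then $|\varphi_u(w)|<|\varphi_w(u)|$ for some $u,w\in\Omega$.
\end{lemma}
\begin{proof}
Suppose that $|\varphi_u(w)|=|\varphi_w(u)|$ on the dense set $\Omega$. Let $w\ne0$, and let $\varphi$ be a limit of
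functionals $\varphi_{w_n}$ with $w_n\to w$. Then $\varphi(w)=\|w\|^2$ and $|\varphi(u)|=|\varphi_u(w)|$ for
$u\in\Omega$, and these conditions determine $\varphi$. The subdifferential at $w$ is the closed convex hull of such
limits \cite[Theorem 25.6]{R}, so $w\in\Omega$.

Fix a unit vector $u$, and define a Euclidean norm by $|\zeta u+w_0|^2=|\zeta|^2+\|w_0\|^2$ for $w_0\in N(\varphi_u)$.
Suppose that $\|w\|^2/|w|^2$ attains its maximum or minimum $m$ at $w=\zeta u+w_0$. Then
$\varphi_w=m\langle\cdot,w\rangle$, and so
$$
m|\zeta|=|\varphi_w(u)|=|\varphi_u(w)|=|\zeta|.
$$
Hence $m=1$ if $\zeta\ne0$, and $m=1$ is obvious if $\zeta=0$. Thus the two norms coincide, a contradiction.
\end{proof}

\section{Main results}
\setcounter{equation}{0}

If $P$ is an idempotent with range $T$ and kernel $S$, then $P=I_{T,S}^{(2)}$ and the condition number is $\|P\|$. If
$T'\cap S\ne\{0\}$, then $I_{T',S}^{(2)}$ does not exist. We first give examples of this form in classical spaces.

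\begin{theorem}\label{Tlp}
Let $1\le p\le\infty$, let $Z\ne\{0\}$ be a Banach space, and suppose that $X=\ell_p(Z)$ is not isometric to a Hilbert
space. Then there are an idempotent $P$ on $X$ with $\|P\|=1$ and a closed subspace $T'$ such that
$$
\hd_L(R(P),T')<1,\qquad T'\cap N(P)\ne\{0\}.
$$
For $p=1$ and $p=\infty$ one can have $\hd_L(R(P),T')\le a_0$.
\end{theorem}
\begin{proof}
If $p\ne2$ we may take $Z=\C$, because $\ell_p$ is the range of a norm one idempotent on $X$. The case $p=1$ is Lemma
\ref{model}.

For $p=\infty$ put $y_n=rf_n+f_{n+1}$. Let $T$ (resp.\ $T'$) consist of the coordinatewise sums $x=\sum c_ny_n$ over odd
(resp.\ even) $n$ with bounded coefficients. We set $c_{-1}=c_{-2}=0$. The entries of $x-rUx$ are $r(c_n-c_{n-2})$ and
$(1-r^2)c_n$, so $\hd_L(T,T')\le a_0$. The idempotent $P\xi=\sum_{n\text{ odd}}\xi(n+1)y_n$ has norm one, and $Py_0=0$.

Let $1<p<\infty$. There are nonzero $u,w\in Z$ such that $\frac1p\|\cdot\|^p$, restricted to their span, has derivatives
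${\rm Re}\,\varphi_u$ and ${\rm Re}\,\varphi_w$ at these points, and $|\varphi_u(w)|<|\varphi_w(u)|$. For $p=2$ this is
Lemma \ref{asym}, and for $p\ne2$ we take $w=1$ and $u>0$ with $u^{p-1}<u$. After multiplying by scalars, we may assume
that
$$
\|u\|^p+\|w\|^p=1,\qquad \sigma:=\varphi_w(u)>|\tau|,\quad\text{where }\tau:=\varphi_u(w).
$$
Extend $\varphi_u,\varphi_w$ to $Z$, keeping their norms $\|u\|^{p-1}$ and $\|w\|^{p-1}$.

For $n\ge0$, let $y_n\in X$ have $u$ in place $n$, $w$ in place $n+1$, and zeros elsewhere. Let $T$ and $T'$ be the
closed spans of the $y_n$ with odd and even $n$. By H\"older's inequality,
$$
P\xi=\sum_{n\text{ odd}}\big(\varphi_u(\xi(n))+\varphi_w(\xi(n+1))\big)y_n
$$
is an idempotent of norm one onto $T$. With $y_{-1}=0$ we have $Py_{2m}=\sigma y_{2m-1}+\tau y_{2m+1}$. Hence
$\sum_m(-\tau/\sigma)^my_{2m}\in T'\cap N(P)$.

As $t\to0^+$, uniformly over $|a|^p+|b|^p=1$,
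$$
\|au-tbw\|^p\le|a|^p\|u\|^p+pt|\tau||a|^{p-1}|b|+o(t).
$$
This follows from differentiability at $u$ when $|a|\ge\sqrt t$, and from the mean value theorem when $|a|<\sqrt t$.
Now let $x=\sum c_ny_n$ be a unit vector of $T$ or of $T'$. The entries of $x-tUx$ are $c_nu-tc_{n-2}w$ and $c_n(w-tu)$,
and $\|w-tu\|^p=\|w\|^p-pt\sigma+o(t)$. Summing and using H\"older's inequality, we get
$$
\|x-tUx\|^p\le1-pt(\sigma-|\tau|)+o(t)
$$
uniformly in $x$. Since $U$ maps each of $T,T'$ into the other, $\hd_L(T,T')<1$.
\end{proof}

For the linear gap the radius can be found exactly.

\begin{theorem}\label{Tlin}
Suppose that $A_{T,S}^{(2)}$ exists and $\|A\|\|A_{T,S}^{(2)}\|\le\kappa$. If $T'\subset X$ is a closed subspace with
$\hd_L(T,T')<\min\{1/\kappa,a_0\}$, then $A_{T',S}^{(2)}$ exists. For no $\kappa\ge1$ can ``$<$'' be replaced by
``$\le$''.
\end{theorem}
\begin{proof}
Choose $a<\min\{1/\kappa,a_0\}$, $J\in B(T,T')$ and $J'\in B(T',T)$ with $\|x-Jx\|\le a\|x\|$ and
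$\|y-J'y\|\le a\|y\|$. For $s\ge0$ and $y\in T'$, put $x=J'y$ and $z=sy+JJ'y$. Then
$$
(1+s)y=z+(y-x)+(x-Jx),\qquad(1+s)x=z+s(x-y)+(x-Jx).
$$
Hence $(1+s-a)\|y\|\le\|z\|+a\|x\|$ and $(1+s-a)\|x\|\le\|z\|+sa\|y\|$. Eliminating $\|x\|$ gives
$$
\big[(s-1+a)^2+s(4-4a-a^2)\big]\|y\|\le(1+s)\|z\|.
$$
The bracket is positive because $a<a_0$. So $sI+JJ'$ is bounded below for all $s\ge0$, and it is invertible for large
$s$. Boundary points of the spectrum are approximate eigenvalues, so $JJ'$ is invertible and $J$ is onto. With
$P=A_{T,S}^{(2)}A$ we have $\|PJ-I_T\|\le\kappa a<1$. Therefore $P$ maps $T'$ bijectively onto $T$, and Lemma \ref{base}
applies.

The constant $a_0$ is sharp by Lemma \ref{model}. For $1/\kappa$, take $A=I$ on the Euclidean space $\C^2$, and let $T$
and $S=T'$ be lines whose angle has sine $1/\kappa$.
\end{proof}

We now turn to the gap itself. Below, $e_j$ denotes a unit coordinate vector and $v^+$ the positive part of a real
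vector $v$. The point of the following lemma is that $\eps_*$ does not depend on $n$.

\begin{lemma}\label{key}
Let $\frac12<\alpha\le1$ and $C\ge1$. There is $\eps_*=\eps_*(\alpha,C)>0$ with the following property. Let $K$ be a
nonnegative $n\times n$ matrix with $K_{ij}=0$ for $i\ge j$, and let $\eps_1,\ldots,\eps_n\ge0$. Suppose that for all $j$
\begin{equation}\label{hyp}
\big|\|Ke_j\|_1-1\big|\le C\eps_j,\quad\sum_iK_{ij}\eps_i\le C\eps_j,\quad\|(\alpha K^2e_j-Ke_j)^+\|_1\le C\eps_j .
\end{equation}
Then $\eps_n\ge\eps_*$.
\end{lemma}
\begin{proof}
Normalize every column of norm greater than one, and then replace $\eps_j$ by $\min\{1,\eps_j\}$. This preserves
(\ref{hyp}) with $2C$ in place of $C$. So we may assume that $\|Ke_j\|_1\le1$ and $\eps_j\le1$.

Suppose that $\eps_n$ can be arbitrarily small. For each $m\ge2$ put $\theta=1-1/m$, and choose an example with
$\sum_{l\ge0}\theta^l\min\{1,C^l\eps_n\}\le1/m$. Let $\mu$ be the probability vector proportional to
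$\sum_{l\ge0}\theta^lK^le_n$. This sum has mass at least one, so
$$
\sum_j\mu_j\eps_j\le1/m,\qquad\theta K\mu\le\mu .
$$
Let $H$ be the real space $\ell_2$. For scalar or $H$--valued functions on the support of $\mu$, put
$$
(Qf)(j)=\sum_iQ(j,i)f(i),\qquad Q(j,i)=\theta K_{ij},
$$
and let $Q^*$ be the adjoint in $L^2(\mu)$. Then $Q1\le1$ and $Q^*1\le1$, so $Q$ and $Q^*$ are contractions in the norms
of $L^1$, $L^2$ and $L^\infty$. By (\ref{hyp}), $\int(1-Q1)\,d\mu\le(1+C)/m$. Hence, for $\Lambda=Q$ and $\Lambda=Q^2$,
both $\Lambda1$ and $\Lambda^*1$ are within $O(1/m)$ of $1$ in $L^1(\mu)$. Expanding the square, we get
\begin{equation}\label{energy}
2\langle f-\Lambda f,f\rangle=\sum_{i,j}\mu_j\Lambda(j,i)\|f(i)-f(j)\|_H^2+o(1)\qquad(m\to\infty)
\end{equation}
for $H$--valued functions $f=f_m$ whose supremum norms are bounded in $m$.

Give such sequences $(f_m)$ the inner product $\lim_m\langle f_m,h_m\rangle$ along a free ultrafilter. Factoring out null
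vectors and completing, we obtain a real Hilbert space, on which $Q$ and $Q^*$ induce mutually adjoint contractions. Put
$$
\Delta=I-Q,\qquad D=\tfrac12(\Delta+\Delta^*)\ge0,\qquad\sigma=2-1/\alpha>0 .
$$
The third inequality in (\ref{hyp}) gives $\sum_{i,j}\mu_j(\alpha Q^2(j,i)-Q(j,i))^+\le C/m$. So (\ref{energy}) yields
$\alpha\langle f-Q^2f,f\rangle\le\langle\Delta f,f\rangle$. Since $I-Q^2=2\Delta-\Delta^2$, it follows that
$$
\sigma\langle Df,f\rangle\le\langle\Delta f,\Delta^*f\rangle\le\|Df\|^2 .
$$
Thus the spectrum of $D$ misses $(0,\sigma)$. Therefore $\langle Df,f\rangle\ge\sigma\|f^\perp\|^2$, where $f^\perp$ is
the component of $f$ orthogonal to $N(D)$. If $Dh=0$, then $\langle Q^*h,h\rangle=\|h\|^2$ and so $Q^*h=h$. Hence
$R(\Delta)\perp N(D)$ and $\langle Df,f\rangle=\langle\Delta f,f^\perp\rangle$. These facts give
\begin{equation}\label{poinc}
\sigma\|\Delta f\|^2\le\langle D\Delta f,\Delta f\rangle,\qquad\sigma\langle Df,f\rangle\le\|\Delta f\|^2 .
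\end{equation}

Take $\Psi$ from Lemma \ref{BS}. Let $\ell$ be a Lipschitz constant of $\Psi-I$, and fix $0<t<\min\{1,\sigma/\ell\}$.
Since $(Qf)(j)$ involves only the values $f(i)$ with $i<j$, the equations
$$
h(j)=(Qf)(j),\qquad f(j)=(1-t)h(j)+t\Psi(h(j))
$$
recursively define, for each $m$, functions with values in the unit ball of $H$. We have $\Delta f=t(\Psi-I)\circ h$, so
$\Delta f\ne0$ in the limit space. On the other hand, (\ref{energy}), (\ref{poinc}) and $\Delta h=Q\Delta f$ give
$$
\sigma^2\|\Delta f\|^2\le\sigma\langle D\Delta f,\Delta f\rangle\le t^2\ell^2\sigma\langle Dh,h\rangle
\le t^2\ell^2\|\Delta h\|^2\le t^2\ell^2\|\Delta f\|^2 .
$$
This contradicts $t\ell<\sigma$.
\end{proof}

The first application shows that the radius $1/\lambda$ of Lemma \ref{base} (2) fails in infinite dimensions, however
large $\lambda$ is.

\begin{theorem}\label{Tinj}
There is an absolute constant $c>0$ with the following property. For every $\lambda\ge1$ there are spaces $X,Y$
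isomorphic to $\ell_1$, an operator $A\in B(X,Y)$ and closed subspaces $T,T'\subset X$, $S\subset Y$ such that
$A_{T,S}^{(2)}$ exists and
$$
\|A\|\|(A|_T)^{-1}\|\le\lambda,\qquad\hd(T,T')\le\frac1{\lambda+c},\qquad N(A)\cap T'\ne\{0\}.
$$
\end{theorem}
\begin{proof}
Fix $0<c<\min\{1,\eps_*(1,15)\}$ and put $L=\lambda+c$. Let $V_n={\rm span}\{e_1,\ldots,e_n\}\subset\ell_1$ and
$V=\bigcup V_n$. We construct an idempotent $F$ on $V$ with $FV_n\subset V_n$, and a functional $\varphi$ with
$\varphi F=\varphi$.

Put $Fe_1=e_1$ and $\varphi(e_1)=1$. At step $j\ge2$ choose $u_j,v_j\in V_{j-1}$ with
\begin{equation}\label{adm}
Fv_j=v_j,\qquad\lambda\|v_j\|_1+\|u_j-v_j\|_1\le L,
\end{equation}
forming a pair of one of two kinds.
\begin{enumerate}
\item[(I)] $Fu_j=u_j$ and $\varphi(u_j)=\varphi(v_j)$. In this case put $Fe_j=u_j$.
\item[(II)] $Fu_j=0$. In this case put $Fe_j=e_j+u_j$.
\end{enumerate}
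In both cases put $\varphi(e_j)=\varphi(v_j)$. The identities $F^2=F$ and $\varphi F=\varphi$ are preserved. The zero pair
is always admissible, and an admissible pair stays admissible at later steps. By a diagonal enumeration we arrange that,
for each $n$ and each kind, a dense subset of the admissible pairs in $V_n$ is eventually used.

We claim that $|\varphi(e_j)|\le2$ for all $j$. Otherwise let $n$ be the first index with $\gamma=|\varphi(e_n)|>2$. For
$j\le n$ put
$$
d_j=1-|\varphi(e_j)|/\gamma\ge0,\qquad\eps_j=c+\lambda d_j .
$$
For $2\le j\le n$, the equation $\varphi(e_j)=\varphi(v_j)$ gives $1-d_j+\sum_i|v_j(i)|d_i\le\|v_j\|_1$. Combining this
with (\ref{adm}), we obtain
$$
\lambda\sum_i|v_j(i)|d_i+\|u_j-v_j\|_1\le\eps_j,\qquad1-d_j\le\|v_j\|_1\le1+c .
$$
For a pair of kind (II) we have $\varphi(u_j)=0$. Hence $1-d_j\le\|u_j-v_j\|_1\le\eps_j$, and so $\eps_j\ge\frac12$. Also
$\eps_1\ge\frac12$. Setting $v_1=0$, we conclude that for all $j\le n$
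$$
\big|\|v_j\|_1-1\big|\le2\eps_j,\qquad\sum_i|v_j(i)|\eps_i\le3\eps_j,\qquad\|Fe_j-v_j\|_1\le3\eps_j .
$$
Put $K_{ij}=|v_j(i)|$. From $v_j=\sum_iv_j(i)Fe_i$ we get $\|v_j-\sum_iv_j(i)v_i\|_1\le9\eps_j$, and so
$\|(Ke_j-K^2e_j)^+\|_1\le9\eps_j$. Moreover,
$$
\|K^2e_j\|_1-\|Ke_j\|_1=\sum_iK_{ij}(\|v_i\|_1-1)\le6\eps_j .
$$
Adding these two inequalities gives $\|(K^2e_j-Ke_j)^+\|_1\le15\eps_j$. Lemma \ref{key} now yields
$c=\eps_n\ge\eps_*(1,15)$, a contradiction. This proves the claim.

Since also $\|Fe_j\|_1\le1+L$, both $F$ and $\varphi$ extend continuously to $Y=\ell_1$. On $\C\oplus V$ define
$$
\|(s,u)\|=\inf\{\lambda\|v\|_1+\|u-v\|_1:\ v\in FV,\ \varphi(v)=s\}.
$$
By the claim, $\max\{\|u\|_1,|s|/2\}\le\|(s,u)\|\le\|u\|_1+(1+\lambda)|s|$. So the completion $X$ is $\C\oplus\ell_1$
with an equivalent norm. Put
$$
A(s,u)=u,\quad T=\{(\varphi(u),u):u\in R(F)\},\quad T'=\C\oplus N(F),\quad S=N(F).
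$$
Then $\|A\|\le1$, and $\|x\|\le\lambda\|Ax\|$ for $x\in T$. The operator $y\mapsto(\varphi(y),Fy)$ is $A_{T,S}^{(2)}$, and
$(1,0)\in N(A)\cap T'$.

The points $(\varphi(v_j),u_j)$ of kind (I) are dense in the ball of radius $L$ in $T$, and those of kind (II) are dense
in the ball of radius $L$ in $T'$. Subtracting the unit vector $(0,e_j)$ moves a point of kind (I) into $T'$. Adding it
moves a point of kind (II) into $T$. Hence $\hd(T,T')\le1/L$.
\end{proof}

In the second application we must also control the norm of a projection. The model of Lemma \ref{model} takes the place
of the functional $\varphi$.

\begin{lemma}\label{free}
Let $\kappa>1$. There are a number $a<a_0$, a separable Banach space $X_1$, an idempotent $P_1$ on $X_1$ with
$\|P_1\|\le\kappa$ and range $M$, a closed subspace $N\subset X_1$ and a nonzero $k\in X_1$ such that
\begin{enumerate}
\item[$(1)$] if $x\in M$ and $\|x\|<1$, then $dist(x,N)<a$;
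\item[$(2)$] if $y\in N$, $s\in\C$ and $\|y+sk\|<1$, then some $x\in M$ satisfies both $\|x-y\|<a$ and $\|x-y-sk\|<a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=1/(1+r^2)$ and $\beta=r\alpha$. Then
$$
\alpha>\tfrac12,\qquad\alpha+\beta=1/a_0,\qquad\alpha^2+\beta^2=\alpha .
$$
Let $L=1/a_0+\eta$, where $\eta\in(0,1)$ will be chosen in Step 2 and depends only on $\kappa$.

\emph{Step 1: the recursion.} Let $V_n={\rm span}\{e_0,\ldots,e_n\}$ and $V=\bigcup V_n$. We construct scalars $t_j$,
linear maps $F,W$ on $V$ leaving each $V_n$ invariant, and a linear map $g\colon V\to\ell_1$. Write
$$
\Gamma=F+W,\qquad\tilde g(u,w)=gu+P_0gw .
$$
Let $|\cdot|_n$ be the norm on $V_n$ whose unit ball is the absolutely convex hull of $e_0$ and the vectors $e_i$,
$e_i+t_ie_0$ $(1\le i\le n)$. These norms decrease as $n$ grows, and $\sum_{i\ge1}|u(i)|\le|u|_n$. We maintain the
relations
\begin{equation}\label{inv}
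\Gamma Fu=Fu,\qquad gFu\in T_0,\qquad\tilde g(u,-\Gamma u)\in T_0' .
\end{equation}

Put $Fe_0=We_0=0$ and $ge_0=z_0$. At step $j\ge1$ choose $u_j,w_j\in V_{j-1}$ with
$$
|u_j|_{j-1}+\kappa|w_j|_{j-1}\le L ,
$$
subject to $u_j\in FV_{j-1}$ if $j$ is odd, and to $w_j=-\Gamma u_j$ if $j$ is even. As in Theorem \ref{Tinj}, we arrange
that for each $n$ and each parity a dense subset of the admissible pairs in $V_n$ is eventually used. The vector
$x_j=\tilde g(u_j,w_j)$ lies in $T_0$ for odd $j$ and in $T_0'$ for even $j$. Put $We_j=w_j$, $t_j=(1+r)x_j(0)$ and
$$
\begin{array}{lll}
Fe_j=u_j,&\quad ge_j=(I-rU)x_j&\quad(j\text{ odd}),\\
Fe_j=e_j+u_j,&\quad ge_j=-(I-rU)x_j&\quad(j\text{ even}).
\end{array}
$$
In both cases
\begin{equation}\label{shift}
\tilde g(u_j+(-1)^je_j,w_j)=rUx_j .
\end{equation}

We check (\ref{inv}) on $V_j$. For odd $j$, the first two relations hold for $e_j$ because $Fe_j\in FV_{j-1}$. The third
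holds for $u_j-e_j$ by (\ref{shift}), since $-\Gamma(u_j-e_j)=w_j$. For even $j$ we have $\Gamma(e_j+u_j)=e_j+u_j$ and
$gFe_j=rUx_j-P_0gw_j\in T_0$. The third relation then holds for $u=Fe_j$, since $\tilde g(u,-u)=0$.

\emph{Step 2: $g$ is bounded.} Put $h_j=a_0\|x_j\|$ for $j\ge1$. By Lemma \ref{model}, $ge_j$ is supported on the
coordinates having the parity of $j$, and
\begin{equation}\label{atoms}
\|ge_j\|\le h_j,\qquad\|g(e_j+t_je_0)\|\le h_j-r|t_j| .
\end{equation}
To see the second inequality, note that $t_j=0$ for odd $j$. For even $j$, $t_j$ is the coefficient of $z_0$ in $x_j$.
So $g(e_j+t_je_0)=-(I-rU)(x_j-t_jz_0)+rt_jz_1$ has norm at most $a_0(\|x_j\|-|t_j|)+r|t_j|$, and $a_0=2r$.

We claim that $h_j\le2$ for all $j$, provided $\eta$ is small. Otherwise let $n$ be the first index with
$\gamma=h_n>2$. For $1\le j\le n$ put $d_j=1-h_j/\gamma\ge0$ and $\eps_j=\eta+d_j$. For $u\in V_{j-1}$ we have
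\begin{equation}\label{semi}
\frac{\|gu\|+r|u(0)|}{\gamma}+\sum_{i\ge1}|u(i)|d_i\le|u|_{j-1} .
\end{equation}
Indeed, the left side is a seminorm, and by (\ref{atoms}) it is at most one on $e_0$, $e_i$ and $e_i+t_ie_0$. Now
$(1-d_j)/a_0=\|x_j\|/\gamma\le(\|gu_j\|+\|gw_j\|)/\gamma$. Applying (\ref{semi}) to $u_j$ and $w_j$, we get
\begin{equation}\label{slack}
\frac{r|u_j(0)|}{\gamma}+\sum_{i\ge1}|u_j(i)|d_i+(\kappa-1)|w_j|_{j-1}\le\eta+\frac{d_j}{a_0}\le2\eps_j .
\end{equation}
In the rest of this step, the constants in $O(\cdot)$ depend only on $\kappa$.

Split the matrix $(u_j(i))_{1\le i,j\le n}$ as $B_0+B_1$, where $B_0$ contains the entries with $i-j$ even and $B_1$
those with $i-j$ odd. Let $K_0,K_1$ be the entrywise absolute values of $B_0,B_1$. By (\ref{slack}),
\begin{equation}\label{drift}
\sum_i(K_0+K_1)_{ij}\eps_i\le2\eps_j+L\eta=O(\eps_j).
\end{equation}
By (\ref{semi}) and (\ref{slack}), $x_j$ differs from $\sum_{i\ge1}u_j(i)ge_i$ by a vector of norm $O(\gamma\eps_j)$. By
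Lemma \ref{model}, the part of $x_j$ on the coordinates having the parity of $j$ has norm $\alpha h_j$, and the other
part has norm $\beta h_j$. Comparing these parts separately, we find that
$$
\|K_0e_j\|_1\ge\alpha-O(\eps_j),\qquad\|K_1e_j\|_1\ge\beta-O(\eps_j).
$$
The two norms add up to at most $L=\alpha+\beta+\eta$. Hence
\begin{equation}\label{mass}
\|K_0e_j\|_1=\alpha+O(\eps_j),\qquad\|K_1e_j\|_1=\beta+O(\eps_j).
\end{equation}
Together with (\ref{drift}), this gives
\begin{equation}\label{mass2}
\|(K_0^2+K_1^2)e_j\|_1=\alpha^2+\beta^2+O(\eps_j)=\|K_0e_j\|_1+O(\eps_j).
\end{equation}

By (\ref{inv}), $F^2-F=-WF$. Since $Fe_0=We_0=0$, this identity survives the deletion of the row and column with index
$0$. After that deletion $F=\Pi+B_0+B_1$, where $\Pi$ is the coordinate projection onto the even indices. The entries of
$F^2-F$ with $i-j$ even form the matrix
$$
(2\Pi-I)B_0+B_0^2+B_1^2 .
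$$
The $j$th column of $WF$ has norm $O(\eps_j)$, by (\ref{slack}) and (\ref{drift}). As $2\Pi-I$ is diagonal with entries
$\pm1$, the positive part of $(K_0-K_0^2-K_1^2)e_j$ has norm $O(\eps_j)$. By (\ref{mass2}), so has its negative part. In
particular,
$$
\|(K_0^2e_j-K_0e_j)^+\|_1=O(\eps_j).
$$
With (\ref{drift}) and (\ref{mass}), this shows that $K=K_0/\alpha$ satisfies (\ref{hyp}) with a constant $C$ depending
only on $\kappa$. Lemma \ref{key} gives $\eta=\eps_n\ge\eps_*(\alpha,C)$. We fix $\eta$ smaller than this number, and the
claim follows.

\emph{Step 3: the space.} Put $|u|=\lim_n|u|_n$. By Step 2, $\|gu\|\le2|u|$. Give $V\oplus V$ the seminorm
$|u|+\kappa|w|$. By (\ref{inv}), the subspaces
$$
\tilde M=FV\oplus V,\qquad\tilde N=\{(u,-\Gamma u):u\in V\}
$$
both contain $V_*=\{(v,-v):v\in FV\}$. Let $X_1$ be the completed quotient of $V\oplus V$ by the closure of $V_*$. Let
$M$ and $N'$ be the closures of the images of $\tilde M$ and $\tilde N$.

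The idempotent $(u,w)\mapsto(0,u+w)$ has norm at most $\kappa$ and vanishes on $V_*$. Since $\tilde M=V_*+(0\oplus V)$,
it induces an idempotent $P_1$ with range $M$. The bounded map $\tilde g$ also vanishes on $V_*$. So
$\psi(u,w)=(1+r)\tilde g(u,w)(0)$ induces a bounded functional on $X_1$. Let $k\in N'$ be the image of $(e_0,0)$, and put
$N=\{y\in N':\psi(y)=0\}$. Since $\psi(k)=1$, we have $k\ne0$.

The images of the pairs $(u_j,w_j)$ with odd (resp.\ even) $j$ are dense in the ball of radius $L$ in $M$ (resp.\ $N'$).
For odd $j$, the pair $(u_j-e_j,w_j)$ lies in $\tilde N$, and $\psi$ vanishes on it by (\ref{shift}). For even $j$, the
pair $(u_j+e_j,w_j)\in\tilde M$ is within distance one of both $(u_j,w_j)$ and $(u_j,w_j)-t_j(e_0,0)$. Here
$t_j=\psi(u_j,w_j)$, while $\psi(y+sk)=s$ for $y\in N$. By density and the continuity of $\psi$, (1) and (2) hold for
every $a$ with $1/L<a<a_0$.
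\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{Tmain}
For every $\kappa>1$ there are Banach spaces $X,Y$, an operator $A\in B(X,Y)$ and closed subspaces $T,T'\subset X$,
$S\subset Y$ such that
\begin{enumerate}
\item[$(1)$] $A_{T,S}^{(2)}$ exists and $\|A\|\|A_{T,S}^{(2)}\|\le\kappa$;
\item[$(2)$] $\hd(T,T')<2\sqrt2-2$;
\item[$(3)$] $T$ and $Y$ are separable, while $N(A)\cap T'$ is not.
\end{enumerate}
Consequently, $\bar A_{T',S'}^{(2)}$ exists for no $\bar A\in B(X,Y)$ and no closed subspace $S'\subset Y$.
\end{theorem}
\begin{proof}
Take $a,X_1,P_1,M,N,k$ from Lemma \ref{free}. Let $X_0$ be the uniform closure of the finitely supported functions
$[0,1]\to\C k$. This space is not separable. If $f\in C([0,1];X_1)$ and $h\in X_0$, then $\|f\|\le\|f+h\|$ in the
supremum norm, because $h$ has countable support. So $X=C([0,1];X_1)\dotplus X_0$ is a Banach space in this norm, and
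$$
T=C([0,1];M),\qquad T'=C([0,1];N)\dotplus X_0
$$
are closed subspaces. Put $Y=T$, $S=\{0\}$ and $A(f+h)=P_1\circ f$. Then $\|A\|\le\kappa$, the inclusion of $T$ in $X$ is
$A_{T,S}^{(2)}$, and $X_0\subset N(A)\cap T'$. This proves (1) and (3).

Let $\xi=f+h\in T'$, where $\|\xi\|<1$ and $h$ is finitely supported. For $\tau\in[0,1]$, Lemma \ref{free} (2) gives
$x_\tau\in M$ with
$$
\|x_\tau-f(\tau)\|<a,\qquad\|x_\tau-\xi(\tau)\|<a .
$$
Since $f$ is continuous and $h$ vanishes on a punctured neighbourhood of $\tau$, we have $\|x_\tau-\xi(\tau')\|<a$ for
all $\tau'$ near $\tau$. A finite partition of unity combines the vectors $x_\tau$ into some $x\in T$ with
$\|x-\xi\|\le a$. Such $\xi$ are dense in the unit ball of $T'$, so $\delta(T',T)\le a$. The same argument with Lemma
\ref{free} (1) gives $\delta(T,T')\le a$. This proves (2).

Finally, $\bar A_{T',S'}^{(2)}$ would map the separable space $Y$ onto $T'$, which is impossible.
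\end{proof}

We finish by stating what these examples mean for the hypotheses in \cite{DX}. Let $\varrho(\kappa)$ be the largest
number such that, on all Banach spaces, $\|A\|\|A_{T,S}^{(2)}\|\le\kappa$ and $\hd(T,T')<\varrho(\kappa)$ imply the
existence of $A_{T',S}^{(2)}$.

\begin{corollary}
For $\kappa\ge1$ we have $1/(1+\kappa)\le\varrho(\kappa)\le\min\{1/\kappa,a_0\}$, and $\varrho(\kappa)<a_0$ if
$\kappa>1$. There is $\kappa_1>(1+\sqrt2)/2$ such that $\varrho(\kappa)<1/\kappa$ for $1\le\kappa<\kappa_1$. The same
upper bounds hold when $S$ is perturbed instead of $T$.
\end{corollary}
\begin{proof}
The first assertion follows from Lemma \ref{base} and Theorems \ref{Tlin} and \ref{Tmain}. For the second, let $a<a_0$
be the gap in the example of Theorem \ref{Tmain} for $\kappa=1.1$, and take $\kappa_1=1/a$. That example covers
$1.1\le\kappa<\kappa_1$, and $a_0<1/\kappa$ for smaller $\kappa$.

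Each example used here gives an idempotent $P$ onto $T$ with $\|P\|\le\kappa$ and $T'\cap N(P)\ne\{0\}$. On $X^*$, the
operator $P^*$ is the outer inverse of $I$ with range $N(P)^\perp$ and kernel $T^\perp$. By Proposition \ref{gap},
$\hd(T^\perp,T'^\perp)=\hd(T,T')$. But $N(P)^\perp+T'^\perp\ne X^*$, so $I$ has no outer inverse with range $N(P)^\perp$
and kernel $T'^\perp$.
\end{proof}

\end{document}
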